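# Block CUR at Every Block Size: The Price of Nested Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Block CUR approximates a matrix from a few predefined blocks of columns, and the number of blocks it needs falls as the block stable rank $\alpha$ grows. We ask whether one selection of columns can achieve this saving for several block sizes at once. For nested blocks, we prove a lower bound showing that the levels combine like resistors in series, and we give an algorithm that matches it. At any fixed accuracy, this determines the achievable block budgets up to constant factors.

With $H$ levels, target rank $k$ and relative error $1+\varepsilon$, the optimal common oversampling of the baseline $k/\alpha$ is $\Theta(\min\{H,\ln k\}(\ln k+1/\varepsilon))$. For fixed $\varepsilon$, every matrix has a single set of $O(k)$ columns that meets $O((k/\alpha)\ln^2(2\alpha))$ blocks at every dyadic block size, and the squared logarithm cannot be improved. For two partitions that are not nested, the saving can vanish entirely.

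## 1 Introduction

A CUR decomposition approximates $A\in\mathbb R^{m\times n}$ by a product $CUR$, where $C$ and $R$ consist of columns and rows of $A$. Its cost is usually measured by counting those columns and rows. Oswal, Jain, Xu and Eriksson [1] instead count predefined *blocks* of columns. They show that blocks of high stable rank reduce this count.

Their guarantee concerns one partition of the columns. Both of their applications naturally involve several.

**Biometric data analysis.** Columns are time samples of an audience's response to a video, and blocks are scenes. The experiments in [1] compare two scene lengths and find a trade-off between the number of scenes and the total viewing time. Ideally, one excerpt would be short and would also lie in few scenes, whatever the scene length.

**Distributed storage systems.** Columns lie in partitions, partitions on nodes, and nodes in racks. Each level has its own access cost, and the same selection pays all of them. A selection that is efficient for every block size would be the analogue of a cache-oblivious algorithm [17].

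**Main contributions.** We determine how far the guarantee of [1] can be strengthened in this direction. Number the levels from coarsest to finest. Suppose level $j$ has block stable rank at least $\alpha_j$, and that we may touch $g_j$ of its blocks. The governing quantity is the *load*

$$\rho_j=\sum_{l\le j}\frac{k}{\alpha_l\,g_l}.$$

We show that relative error $1+\varepsilon$ is always achievable when

$$\rho_j\,\bigl(\ln(2\alpha_j)+1/\varepsilon\bigr)\ \text{ is at most a small constant for every } j. \tag{1}$$

Our lower bound shows that both terms of (1) are necessary, after redundant levels are removed and provided $\alpha_1\le k/8$. The logarithmic term is tight up to a constant. The $1/\varepsilon$ term is tight up to a constant when consecutive levels are oversampled comparably, and up to $O(\log^*k)$ in general. The lower bound holds for every choice of columns, rows and middle factor.

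## 2 Setup and background

### 2.1 Notation

We write $A_k$ for a best rank-$k$ approximation of $A$, where $k\le\operatorname{rank}A$. The matrix $V_{A,k}\in\mathbb R^{n\times k}$ holds the corresponding right singular vectors. The symbols $\|\cdot\|_2$, $\|\cdot\|_F$, $\dagger$ and $\preceq$ denote the spectral norm, Frobenius norm, pseudoinverse and semidefinite order. The iterated binary logarithm is $\log^*$.

Let $V\in\mathbb R^{n\times k}$ have orthonormal columns. For a block $B\subseteq[n]$, let $V_B$ consist of the rows indexed by $B$, and put $M_B=V_B^TV_B$.

**Definition 1** ([1]). The **block stable rank** of $V$ for a partition of $[n]$ is the minimum of $\operatorname{tr}M_B/\|M_B\|_2$ over the blocks with $M_B\neq0$.

This number lies in $[1,k]$. By the triangle inequality, merging blocks cannot decrease it.

**Definition 2.** A **hierarchy** is a sequence of partitions $\mathcal P_1,\dots,\mathcal P_H$ of $[n]$, each refining or equal to the one before. It has **profile** $\alpha_1\ge\dots\ge\alpha_H\ge1$ for $V$ if the block stable rank for $\mathcal P_j$ is at least $\alpha_j$. Given positive integer **budgets** $g_j$, a set of columns is **admissible** if it meets at most $g_j$ blocks of $\mathcal P_j$ for every $j$.

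A profile for $A$ means a profile for $V_{A,k}$.

### 2.2 The Block CUR problem and other related work

At constant success probability, the starting result reads as follows.

**Theorem 1** ([1], Lemma 2). *Suppose the top-$k$ left singular space of $A$ has incoherence at most $\mu_0$. Form $R$ from $r=O(\mu_0k^2/\varepsilon^2)$ uniform rows, and let $\alpha_R$ be the block stable rank of its right singular vectors. Form $C$ from $O(r^2/(\alpha_R\varepsilon^2))$ blocks, sampled by their leverage scores. If $U$ is the pseudoinverse of the scaled intersection of $C$ and $R$, then with probability at least $0.7$,*

$$\|A-CUR\|_F\le(1+\varepsilon)\|A-A_k\|_F. \tag{2}$$

For column selection alone, [1] gives $O(k^2/(\alpha\varepsilon^2))$ blocks, where $\alpha$ is the block stable rank of $V_{A,k}$. Without blocks, $\Theta(k/\varepsilon)$ columns are necessary and sufficient [3, 4, 5]. Haddock, Murray and Scott [6] study volume-based selection of blocks from one partition.

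Our algorithm builds on the barrier method of Batson, Spielman and Srivastava [7]. Its extension to semidefinite summands [8] uses $O(k)$ terms at constant accuracy, with no gain from stable rank. Kathuria [9] recently obtained discrepancy $O(\sqrt{\delta\ln(2r)})$ for semidefinite matrices of rank at most $r$ and norm at most $\delta$ that sum to the identity. These results treat one level. We borrow steeper potentials and randomized barrier steps from [10, 11], their use in regression from [12], and sparsification by deleting and increasing weights from [13]. The final regression identity is standard [2].

The closest precedent for our lower bound is combinatorial. If every column is a multiple of a coordinate vector, then spanning the columns with few nested blocks is a group Steiner problem on a tree. Garg, Konjevod and Ravi [14] gave a polylogarithmic rounding algorithm for that problem. Halperin, Kortsarz, Krauthgamer, Srinivasan and Wang [15] proved an $\Omega(\log^2k)$ integrality gap using random branching groups. That construction idea, and the appearance of $\log^2k$ in covering, are theirs. The connection between survival on trees and electrical conductance is due to Lyons [16]. What we add is the level-by-level criterion (1), its dependence on $\varepsilon$, and a matching algorithm for arbitrary matrices.

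## 3 The nested Block CUR algorithm

The algorithm keeps a weight on each column and thins the levels from coarsest to finest. It sees only $V$, so it can be run on the right singular vectors of sampled rows, as in [1].

### 3.1 Algorithm details

Fix $\eta\in(0,1/2]$, and put $\tau_j=k/\alpha_j$ and $q_j=4(\lceil\ln\alpha_j\rceil+4)$. The state consists of weights $w\in\mathbb R^n_{\ge0}$ and a clock $t\ge0$. Define

$$X=V^T\operatorname{diag}(w)V,\qquad Y_\pm=(1+t)I\pm\frac{X-I}{\eta},$$

$$\phi_q(y)=\frac{e^{-qy}}{y},\qquad \Phi_q=\operatorname{tr}\phi_q(Y_+)+\operatorname{tr}\phi_q(Y_-).$$

During stage $j$, the weights take a common value $w_B$ on each $B\in\mathcal P_j$. Call $B$ *active* if $w_B>0$. Put $\Delta_B=w_BM_B$, and give $B$ the score

$$\ell_B=\|Y_+^{-1/2}\Delta_BY_+^{-1/2}\|_2+\|Y_-^{-1/2}\Delta_BY_-^{-1/2}\|_2.$$

> **Algorithm 1: Nested block selection**
>
> **Input:** $V$, a hierarchy with its profile and budgets, and $\eta$.
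>
> Start with $w=\mathbf 1$ and $t=0$. For $j=1,\dots,H$, repeat the following while the number $N$ of active blocks in $\mathcal P_j$ exceeds $g_j$.
>
> 1. If $\Phi_{q_j}>ke^{-q_j/2}$, stop and report failure.
> 2. Call an active block *light* if $\ell_B\le36\tau_j/N$. Draw an ordered pair $(B,B')$ of distinct light blocks uniformly.
> 3. Set the weights on $B$ to zero and double those on $B'$. Increase $t$ by $\beta=10^4\tau_j/(\eta N)^2$.
>
> **Output:** the sampling matrix $S$ whose columns are $\sqrt{w_i}\,e_i$ for $w_i>0$.

Each step permanently removes at least one column. There are therefore at most $n$ steps, each requiring $O(n)$ spectral computations on $k\times k$ matrices. Unless the algorithm fails, its selection is admissible.

### 3.2 Theoretical results and discussion

For the lower bound we assume $g_{j+1}\ge2g_j$. This costs only a factor of two in the budgets. A set never meets more coarse blocks than fine ones, so we may first replace $g_j$ by $\min_{l\ge j}g_l$. We then round down to powers of two and keep the finest level for each budget value.

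Let $K\ge1$ be the least number such that $\alpha_jg_j\le K\alpha_{j+1}g_{j+1}$ for all $j<H$, and put

$$\kappa=1+\min\{\ln K,\ \log^*k\}.$$

**Theorem 2 (lower bound).** *There is an absolute constant $c_1$ with the following property. Let $k/8\ge\alpha_1\ge\dots\ge\alpha_H\ge1$, let $g_{j+1}\ge2g_j$, and let $0<\varepsilon\le1/12$. Suppose that either*

*(a) $\rho_j\ln(2\alpha_j)\ge c_1$ for some $j$, or*

*(b) $\rho_H\ge c_1\kappa\varepsilon$.*

*Then there are a matrix $A$ and a hierarchy with this profile such that every admissible $C$ satisfies*

$$\|A-CC^\dagger A\|_F>(1+\varepsilon)\|A-A_k\|_F.$$

*In case (a), $A$ has rank $k$, so no finite relative error is possible. Each nontrivial partition consists of consecutive blocks whose common size is a power of two.*

Since $CC^\dagger A$ is the best approximation in the span of $C$, this rules out (2) for every $U$ and $R$.

**Theorem 3 (upper bound).** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon<1$, and suppose that $\rho_j(\ln(2\alpha_j)+1/\varepsilon)\le c_0$ for all $j$.*

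*(a) Let $R$ have rank $k$, and let the hierarchy have the given profile for $R$. Run Algorithm 1 on $V_{R,k}$ with $\eta=1/4$. For every fixed $A$, with probability at least $0.9$ it returns an admissible $S$ with*

$$\|A-AS(RS)^\dagger R\|_F^2\le(1+\varepsilon)\|A-AR^\dagger R\|_F^2.$$

*(b) If the hierarchy has the given profile for $A$, then (2) holds for an admissible $C$, a matrix $R$ of $O(k/\varepsilon)$ rows of $A$, and some $U$ of rank at most $k$.*

**Tightness.** At fixed $\varepsilon$, Theorems 2(a) and 3 match up to constants. They match uniformly in $\varepsilon$ whenever $K$ is bounded. This includes all budgets proportional to $k/\alpha_j$, and all profiles with bounded ratios $\alpha_j/\alpha_{j+1}$.

**Incoherence.** The hard matrices contain $V_{A,k}^T$ as their first $k$ rows. Taking these rows as $R$ shows that Theorem 2 also limits Theorem 3(a). Replacing each of these rows by many suitably scaled copies preserves all inner products between columns and makes the incoherence tend to $1$. The incoherence assumption of Theorem 1 therefore does not help.

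**Sample complexity.** Table 1 lists the consequences, which are stated precisely in Section 4.

*Table 1. Blocks touched at a level of block stable rank $\alpha$.*

| Setting | Number of blocks |
|---|---|
| One partition [1] | $O(k^2/(\alpha\varepsilon^2))$ |
| Any partitions, ignoring the blocks [3] | $O(k/\varepsilon)$ |
| $H$ nested levels, common oversampling | $\frac k\alpha\cdot\Theta(\min\{H,\ln k\}(\ln k+1/\varepsilon))$ |
| All dyadic sizes, fixed $\varepsilon$ | $\frac k\alpha\cdot O(\ln^2(2\alpha))$, optimal |
| Two partitions, not nested | $\Theta(k/\varepsilon)$, even if $\alpha=k$ |

### 3.3 Proof sketch of main results

The theorems rest on two lemmas. Complete proofs are in the Appendix.

**Series lemma.** Fix a run of consecutive levels, renumber them $1,\dots,h$, and let $\rho=\sum_{j\le h}k/(\alpha_jg_j)$ be their total load. Let $a_j$ be the power of two in $[\alpha_j,2\alpha_j)$. Consider a forest with roots at level $1$ and leaves at level $h$, in which each node at level $j-1$ has $f_j=2a_{j-1}/a_j$ children.

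A *branching* from a node consists of that node, two of its children, two children of each of those, and so on. In a *random branching*, all these pairs are uniform and independent.

A *subforest* $F$ is a set of nodes closed under taking parents. It is *admissible* if it has at most $g_j$ nodes at each level $j$. A branching *reaches* $F$ if it contains a level-$h$ node of $F$. Let $p_B$ be the probability that a random branching from $B$ reaches $F$.

**Lemma 1.** *If $g_{j+1}\ge2g_j$, then every admissible subforest satisfies*

$$a_1\sum_{B\text{ a root}}p_B\le\frac{56k}{\rho}.$$

We spread each singular vector over several branchings, each under a different root. By Lemma 1, only $O(1/\rho)$ of a typical vector's branchings reach an admissible selection. One consequence is that a fraction $e^{-O(1/\rho)}$ of the vectors is missed entirely, which gives case (a). Another is that noise attached to the roots is averaged over only $O(1/\rho)$ samples, which gives case (b).

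**Nested sparsification lemma.** The second lemma is a spectral sparsification theorem for all levels at once.

**Lemma 2.** *Suppose that $\rho_j\ln(2\alpha_j)\le10^{-7}\eta^2$ for all $j$, and fix a matrix $E$ with $EV=0$. With probability at least $0.9$, Algorithm 1 returns an admissible $S$ such that*

$$\|V^TSS^TV-I\|_2\le2\eta,\qquad \|ESS^TV\|_F^2\le14400\,\rho_H\|E\|_F^2.$$

Composing one-level guarantees would add the errors of the levels. Here the weights form a single martingale, so only the variances add. We also track all the potentials $\Phi_{q_j}$ against the same barriers, whose speed does not depend on $q_j$. This is why level $j$ pays for $\ln(2\alpha_j)$ and not for $\ln k$.

## 4 Applications

Throughout this section, $0<\varepsilon\le1/12$.

### 4.1 Distributed storage

Let $T^*(k,H,\varepsilon)$ be the least positive integer $T$ such that the budgets $\lceil Tk/\alpha_j\rceil$ permit (2) for every matrix and every $H$-level hierarchy, whatever its profile.

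**Corollary 1.** *For $k\ge64$,*

$$T^*(k,H,\varepsilon)=\Theta\bigl(\min\{H,\ln k\}\,(\ln k+1/\varepsilon)\bigr).$$

The overhead thus grows linearly with the depth of the storage system, until the depth reaches about $\ln k$. It stays this small only because the blocks are nested.

**Proposition 1.** *For every $k\ge2$, there is a matrix with two partitions, both of block stable rank $k$, such that every $C$ satisfying (2) meets more than $k/(24\varepsilon)$ blocks in one of them.*

By Theorem 3, either partition alone would need only $O(\ln k+1/\varepsilon)$ blocks.

### 4.2 All scene lengths at once

For $s=1,2,4,\dots$, let $\alpha(s)$ be the block stable rank of $V_{A,k}$ for consecutive blocks of size $s$. The last block may be shorter.

**Corollary 2.** *Fix $\gamma>0$. Every matrix has a decomposition satisfying (2) in which $C$ has $O_\gamma(k/\varepsilon)$ columns and, simultaneously for all dyadic $s$, meets*

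$$O_\gamma\!\left(\frac{k}{\alpha(s)}\left(\ln^2(2\alpha(s))+\frac{\ln^{1+\gamma}(2\alpha(s))}{\varepsilon}\right)\right)$$

*blocks of size $s$. For fixed $\varepsilon$, the factor multiplying $k/\alpha(s)$ cannot be replaced by a nondecreasing function that is $o(\ln^2\alpha(s))$. The statement is false for $\gamma=0$.*

## 5 Conclusion

The saving from block stable rank can be had at all levels of a hierarchy at once, and the load $\rho_j$ determines its price. The remaining gap is a factor of at most $O(\log^*k)$ in the accuracy condition, which arises only when the oversampling drops sharply between adjacent levels. We do not know whether that factor can be removed.

## A Supplementary material

### A.1 Proof of Theorem 2

#### A.1.1 From forests to matrices

In each case we choose a run of consecutive levels and use the forest of Section 3.3. Levels before the run receive the trivial partition, whose block stable rank is $k$. Levels after it repeat the last partition of the run.

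Let $k_0$ be the power of two in $(k/4,k/2]$. Since $a_1<k/4$ is also a power of two, $a_1\le k_0/2$. For an integer $d$ chosen below, give the forest $f_1=dk_0/a_1\ge2d$ roots. A *route* consists of $d$ distinct roots and one branching from each, so it has $d2^{j-1}$ nodes at level $j$.

Suppose each index $u\in[k]$ has been assigned a route. Give every leaf $2^{\lceil\log_2k\rceil}$ consecutive positions in $[n]$, listing the leaves in depth-first order. Each node then defines a block, consisting of the positions below it.

Define $V$ as follows. If a leaf lies on the route of $u$, the row of $V$ at that leaf's $u$-th position is $e_u^T/\sqrt{d2^{h-1}}$. All other rows are zero. The columns of $V$ are unit vectors with disjoint supports, and a node $B$ at level $j$ has

$$M_B=\frac1{d2^{j-1}}\sum_{u:\ B\text{ is on the route of }u}e_ue_u^T.$$

Its stable rank is the number of routes through it.

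We secure the profile using $k_0$ of the indices. Split them into groups of size $a_1$, and give each group its own $d$ roots. At each node of level $j-1$, split its $a_{j-1}$ indices into groups of size $a_j$, and give each group its own two children. Exactly $a_j$ of these routes pass through every node at level $j$.

Another $k_0$ indices are *test indices*, whose routes we are free to choose. Any remaining indices receive arbitrary routes. The blocks met by an admissible column set form an admissible subforest.

#### A.1.2 Case (a)

*Choosing the run.* Let $j^*$ maximize $\rho_j\ln(2\alpha_j)$, and call the maximum $\Lambda\ge c_1$. Put

$$\alpha=\alpha_{j^*},\qquad L=\ln(2\alpha),\qquad g^*=\frac{8kL}{\alpha\Lambda}.$$

Keep the levels $l\le j^*$ with $\ln(2\alpha_l)\le2L$ and $g_l\le g^*$. They are consecutive.

The levels violating the first condition form an initial segment. By maximality, its load is at most $\Lambda/(2L)$. Since the budgets grow geometrically, the levels $l\le j^*$ violating the second condition have load at most $2k/(\alpha g^*)=\Lambda/(4L)$. As $\rho_{j^*}=\Lambda/L$, the run has load $\rho\ge\Lambda/(4L)$.

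Renumber the run. Set $\lambda=224/\rho$ and $d=\lceil8\lambda\rceil$. For large $c_1$ we have $8\lambda\le L/2$, and hence $d\le L/2+1\le2L$. Choose the test routes independently and uniformly.

*One subforest.* Fix an admissible $F$. We can generate a route by first drawing a random branching from every root and then choosing $d$ roots. Let $Q$ be the set of roots whose branchings reach $F$. Lemma 1 and $k<4k_0$ give $\mathbb E|Q|\le\lambda f_1/d$. So $|Q|\le2\lambda f_1/d$ with probability at least $1/2$.

On that event, draw the $d$ roots one at a time. At least $f_1/2$ roots are available at each draw, so each draw lands in $Q$ with conditional probability at most $4\lambda/d\le1/2$. The route therefore fails to reach $F$ with probability at least

$$\tfrac12(1-4\lambda/d)^d\ge\tfrac12e^{-8\lambda}\ge\frac1{2\sqrt{2\alpha}}.$$

By independence, the probability that all $k_0>k/4$ test routes reach $F$ is at most

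$$\exp\Bigl(-\frac{k}{8\sqrt{2\alpha}}\Bigr). \tag{3}$$

*Counting subforests.* For $0<x\le1$, an $f$-element set has at most $x^{-g}(1+x)^f\le e^{g/x+fx}$ subsets of size at most $g$. The logarithm of their number is therefore at most $2\sqrt{fg}$: take $x=\sqrt{g/f}$ if $g\le f$, and use the bound $2^f$ otherwise. We apply this to the roots, where $f_1\le kL/\alpha$ and $g_1\le g^*$.

At level $j\ge2$, we choose at most $g_j$ nodes among at most $f_jg_j$ candidates. There are at most $(ef_j)^{g_j}$ ways to do so. Here $f_j\le2a_1\le2e^{2L}$, so $\ln(ef_j)\le5L$. Also $\sum_jg_j\le2g^*$. The logarithm of the number of admissible subforests is thus at most

$$\frac{6kL}{\alpha\sqrt\Lambda}+\frac{80kL^2}{\alpha\Lambda}. \tag{4}$$

Both $L/\sqrt\alpha$ and $L^2/\sqrt\alpha$ are bounded for $\alpha\ge1$. So for a large absolute constant $c_1$, (4) is smaller than $k/(8\sqrt{2\alpha})$. By (3) and a union bound, some choice of routes leaves every admissible subforest unreached by at least one test route.

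Take $A=V^T$. It has rank $k$, while every admissible $C$ has a zero row. Hence $\|A-CC^\dagger A\|_F>0=\|A-A_k\|_F$.

#### A.1.3 Adding noise

For case (b) we use a centered form of the simplex examples in [4, 5].

**Lemma 3.** *Let $\nu=1/(12\varepsilon)\ge1$ and $d\ge8\nu^2$. Suppose the columns of $V\in\mathbb R^{n\times k}$ are unit vectors with disjoint supports. Suppose also that, for each of $k_0\ge1$ test indices, the support of that column is split into $d$ classes of squared mass $1/d$. Then there is a matrix $A=\binom{V^T}{E}$ with top-$k$ right singular space $\operatorname{range}V$ and the following property. Every $C$ that meets at most $\nu k_0$ classes satisfies $\|A-CC^\dagger A\|_F>(1+\varepsilon)\|A-A_k\|_F$.*

*Proof.* Let $\xi_1,\dots,\xi_d\in\mathbb R^d$ be unit vectors with pairwise inner products $-1/(d-1)$. They sum to zero. Give each test index $u$ its own $d$ rows of $E$. If position $i$ lies in class $b$ of $u$, put $V_{iu}\xi_b/2$ in those rows of column $i$. All other entries are zero.

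Then $EV=0$. The parts of $E$ for different indices have disjoint rows and disjoint columns, and each has Frobenius norm $1/2$. Hence $\|E\|_2\le1/2$. It follows that $V$ spans the top-$k$ right singular space of $A$ and that $\|A-A_k\|_F^2=k_0/4$.

Columns belonging to different indices are orthogonal. Those in class $b$ of a test index are multiples of $x_b=(1,\xi_b/2)$. The Gram matrix of the $x_b$ is $yI+z\mathbf 1\mathbf 1^T$, where

$$y=\frac d{4(d-1)},\qquad z=1-\frac1{4(d-1)},\qquad \frac14\le y\le z.$$

The squared distance from one $x_b$ to the span of $N$ others is

$$y+z-\frac{Nz^2}{y+Nz}=y\Bigl(1+\frac1{N+y/z}\Bigr)\ge\frac14\Bigl(1+\frac1{N+1}\Bigr).$$

If $C$ meets $N$ classes of an index, the other classes have total mass $1-N/d$. That index therefore contributes at least $\frac14(1+\frac1{N+1}-\frac{2N}d)$ to the squared error. This expression is convex and decreasing in $N$, and the average of $N$ over test indices is at most $\nu$. By Jensen's inequality, the squared error ratio is at least

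$$1+\frac1{\nu+1}-\frac{2\nu}d\ge1+\frac1{4\nu}=1+3\varepsilon>(1+\varepsilon)^2.\qquad\square$$

#### A.1.4 Case (b)

*Choosing the run.* Write $\bar\rho$ for the total load $\rho_H$ of the original hierarchy. We find a run and a number $\zeta\in(0,1/2]$ such that, after renumbering,

$$\rho\ge\frac{\bar\rho}{2\kappa},\qquad \zeta f_jg_{j-1}\le g_j\quad(2\le j\le h),\qquad g_h\Bigl(\ln\frac1\zeta+2\Bigr)\le\frac{14\kappa k}{\bar\rho}. \tag{5}$$

Suppose first that $\kappa=1+\ln K$. Keep the levels with $g_j\le4k/\bar\rho$. The others have total load at most $\bar\rho/2$. Since $f_jg_{j-1}\le4\alpha_{j-1}g_{j-1}/\alpha_j\le4Kg_j$, the choice $\zeta=1/(4K)$ satisfies (5).

Suppose instead that $\kappa=1+\log^*k$. The ranges $[b,2^b)$ for $b=1,2,4,16,\dots$ cover $[1,k]$ using at most $\kappa$ ranges. So for some $b$, the levels with $\alpha_j\in[b,2^b)$ have load $\rho'\ge\bar\rho/\kappa$. Among these, keep the levels with $g_j\le4k/(b\rho')$. This discards load at most $\rho'/2$. Now $f_j\le2^{b+1}$, and $\zeta=2^{-b-1}$ satisfies (5).

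*One tree.* Draw $a_1$ independent random branchings from the root of a single tree. For a subtree $T$ containing the root, let $N(T)$ be the number that reach $T$. It is binomial with parameters $a_1$ and $p(T)$, where $p(T)$ is the probability that one branching reaches $T$. Hence $\mathbb Ee^{N(T)}\le e^{2a_1p(T)}$.

Let $\pi$ be the distribution on subtrees that keeps the root and then keeps each child of a kept node independently with probability $\zeta$. Then

$$\mathbb E\sum_T\pi(T)\,e^{N(T)-2a_1p(T)}\le1.$$

Fix branchings for which this sum is at most $1$. Every term is then at most $1$. So every $T$, with $n_j$ nodes at level $j$, satisfies

$$N(T)\le2a_1p(T)+\ln\frac1{\pi(T)}\le2a_1p(T)+\sum_{j=2}^h\Bigl(n_j\ln\frac1\zeta+2\zeta f_jn_{j-1}\Bigr). \tag{6}$$

*The forest.* Take $\nu=1/(12\varepsilon)$ and $d=\lceil8\nu^2\rceil$. Split the test indices into groups of size $a_1$, and give each group its own $d$ roots. Under each of those roots, the $i$-th member of the group uses the $i$-th fixed branching. Split the support of each test column of $V$ into $d$ classes according to the root.

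Let $F$ be the subforest of an admissible column set. The number of classes that the set meets is at most the sum of $N(T)$ over the trees of $F$. By (6), Lemma 1 and (5), this sum is at most

$$\frac{112k}\rho+2g_h\Bigl(\ln\frac1\zeta+2\Bigr)\le\frac{252\kappa k}{\bar\rho}\le\frac{1008\,k_0}{c_1\varepsilon}.$$

This is at most $\nu k_0$ when $c_1\ge12096$. Lemma 3 completes the proof of Theorem 2. $\square$

### A.2 Proof of Lemma 1

Consider a node $B$ at level $j-1$. Let its children have probabilities $p_1,\dots,p_f$, where $f=f_j$. Put $\omega=2/f=a_j/a_{j-1}$ and $x=\omega\sum_ip_i$. Inclusion–exclusion over the chosen pair gives

$$p_B=x-\frac1{f(f-1)}\sum_{i\ne i'}p_ip_{i'}\le x-\frac14\Bigl(x^2-\omega^2\sum_ip_i^2\Bigr).$$

Since $0\le p_B\le x$, it follows that

$$p_B+\frac{p_B^2}4\le\omega\sum_i\Bigl(p_i+\frac{\omega p_i^2}4\Bigr).$$

Define $z_j=a_j\sum_B(p_B+p_B^2/4)$, where the sum is over level $j$. Summing the last inequality over level $j-1$ yields

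$$z_{j-1}\le z_j-\frac{1-\omega}4\,a_j\sum_{B\text{ at level }j}p_B^2.$$

At most $g_j$ of the probabilities at level $j$ are nonzero, and their sum is at least $4z_j/(5a_j)$. By Cauchy–Schwarz,

$$z_j-z_{j-1}\ge\frac{4(1-\omega)}{25}\cdot\frac{z_j^2}{a_jg_j}.$$

We may assume $z_1>0$, so that the $z_j$ are positive and nondecreasing. Whenever $a_j<a_{j-1}$ we have $\omega\le1/2$, and therefore

$$\frac1{z_{j-1}}-\frac1{z_j}\ge\frac{z_j-z_{j-1}}{z_j^2}\ge\frac2{25\,a_jg_j}.$$

Also $z_1\le\frac54a_1g_1$. Let $J$ consist of level $1$ and the levels with $a_j<a_{j-1}$. Telescoping gives $\sum_{j\in J}1/(a_jg_j)\le14/z_1$.

Along a stretch where $a_j$ is constant, the terms $1/(a_jg_j)$ at least halve at each level. Hence

$$\frac\rho k\le2\sum_{j\le h}\frac1{a_jg_j}\le4\sum_{j\in J}\frac1{a_jg_j}\le\frac{56}{z_1}.$$

Finally, $a_1\sum_{\text{roots}}p_B\le z_1$. $\square$

### A.3 Proof of Theorem 3

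Take $c_0=10^{-9}$.

For (a), put $V=V_{R,k}$ and $E=A-AVV^T=A-AR^\dagger R$. Apply Lemma 2 with $\eta=1/4$. On its success event, $X=V^TSS^TV\succeq I/2$.

We have $R=(RV)V^T$, where $RV$ has full column rank, and $V^TS$ has full row rank. Thus $(RS)^\dagger R=S^TVX^{-1}V^T$, and

$$A-AS(RS)^\dagger R=E-ESS^TVX^{-1}V^T.$$

The two terms have orthogonal row spaces. The squared error is therefore at most

$$\|E\|_F^2+4\|ESS^TV\|_F^2\le(1+57600\rho_H)\|E\|_F^2\le(1+\varepsilon)\|E\|_F^2.$$

For (b), apply (a) with $V_{A,k}^T$ in place of $R$. This gives an admissible $C=AS$ and a matrix $\widehat A$ of rank at most $k$ in its span, with $\|A-\widehat A\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2$. If $\widehat A=0$, take $U=0$. Otherwise, let $Q$ be an orthonormal basis of the column space of $\widehat A$.

Apply (a) again to $A^T$ and $Q^T$, with the partition into singletons, $\alpha_1=1$ and budget $\lceil2k/(c_0\varepsilon)\rceil$. We obtain rows $R=S_R^TA$ with

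$$\|A-Q(S_R^TQ)^\dagger R\|_F^2\le(1+\varepsilon)\|A-QQ^TA\|_F^2\le(1+\varepsilon)^2\|A-A_k\|_F^2.$$

Set $U=C^\dagger Q(S_R^TQ)^\dagger$. The scalings of $C$ and $R$ can be absorbed into $U$. $\square$

### A.4 Proof of Lemma 2

#### A.4.1 A trace inequality

Fix $q\ge1$, write $\phi=\phi_q$, and put

$$G(y)=y\phi''(y)=e^{-qy}\bigl(q^2+2q/y+2/y^2\bigr).$$

**Lemma 4.** *If $0\prec Y\preceq4I$ and $0\preceq D\preceq\theta Y$ with $q\theta\le1/50$, then*

$$\tfrac12\operatorname{tr}\phi(Y+D)+\tfrac12\operatorname{tr}\phi(Y-D)\le\operatorname{tr}\phi(Y)+4\theta\operatorname{tr}(G(Y)D).$$

*Proof.* For $|x|\le1$, put $Y_x=Y+xD$ and $\chi(x)=\operatorname{tr}(G(Y_x)D)$. Then $0\prec Y_x\preceq5I$ and $D\preceq2\theta Y_x$. The latter implies $DY_x^{-1}D\preceq2\theta D$.

The function $\psi(y)=yG(y)$ is positive. It is also decreasing, because $\psi'(y)=-e^{-qy}(q^3y+q^2+2q/y+2/y^2)$.

We claim that if $F$ is smooth and $y^2|F'(y)|\le\Gamma\psi(y)$ on $(0,5]$, then

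$$\Bigl|\frac d{dx}\operatorname{tr}(F(Y_x)D)\Bigr|\le4\Gamma\theta\,\chi(x). \tag{7}$$

Work in an eigenbasis of $Y_x$, with eigenvalues $y_a$. By the Daleckii–Krein formula [18, Chapter V], the derivative equals $\sum_{a,b}F[y_a,y_b]D_{ab}^2$. Here $F[\cdot,\cdot]$ is the divided difference, which equals $F'$ at coinciding arguments. Integrating the bound on $F'$ and using the monotonicity of $\psi$ gives

$$|F[y_a,y_b]|\le\Gamma\,\frac{\psi(\min\{y_a,y_b\})}{y_ay_b}\le\Gamma\,\frac{\psi(y_a)+\psi(y_b)}{y_ay_b}.$$

The derivative is thus at most $2\Gamma\operatorname{tr}(G(Y_x)DY_x^{-1}D)$ in absolute value. This proves (7).

Direct differentiation gives $|G'|\le(q+2/y)G$, so (7) applies to $F=G$ with $\Gamma=7q$. Hence $|\chi'|\le28q\theta\chi$, and $\chi(x)\le e^{28/50}\chi(0)\le2\chi(0)$.

Next apply (7) to $F=\phi'$ with $\Gamma=1$. It shows that the second derivative of $x\mapsto\operatorname{tr}\phi(Y_x)$ is at most $8\theta\chi(0)$. Taylor's theorem at $x=\pm1$ finishes the proof. $\square$

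#### A.4.2 The steps are well defined

Index time by the fixed list of pairs $(j,N)$, where $j=1,\dots,H$ and $N=n,n-1,\dots,g_j+1$. A step is attempted at $(j,N)$ if the algorithm has not failed and exactly $N$ blocks of $\mathcal P_j$ are active. Otherwise the state does not change.

We have $q_l\le29\ln(2\alpha_l)$ and $\sum_{N>g}N^{-2}\le1/g$. So, through the end of stage $l$,

$$t\le\frac{10^4\rho_l}{\eta^2}\le\frac1{4q_l}. \tag{8}$$

We show by induction that $Y_\pm\succ0$. Together with $t\le1$, this invariant implies

$$Y_\pm\preceq Y_++Y_-\preceq4I,\qquad\|X-I\|_2\le2\eta,\qquad X\preceq2I.$$

Consider a step in stage $j$ that passes the failure test. Let $P_\pm$ project onto the eigenspaces of $Y_\pm$ with eigenvalues at most $1/4$. Then

$$\sum_\pm\operatorname{tr}(Y_\pm^{-1}P_\pm)\le e^{q_j/4}\Phi_{q_j}\le ke^{-q_j/4}\le\tau_j.$$

Since $Y_\pm^{-1}\preceq4I+Y_\pm^{-1}P_\pm$, each score satisfies

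$$\ell_B\le8\|\Delta_B\|_2+\sum_\pm\operatorname{tr}(\Delta_BY_\pm^{-1}P_\pm).$$

We have $\sum_B\Delta_B=X\preceq2I$. The profile gives $\sum_B\|\Delta_B\|_2\le\operatorname{tr}X/\alpha_j\le2\tau_j$. Therefore $\sum_B\ell_B\le18\tau_j$, and more than $N/2$ active blocks are light. Since $N\ge2$, a pair of light blocks exists.

Put $D_B=2\Delta_B/\eta$ and $\theta=72\tau_j/(\eta N)$. Every light block has $D_B\preceq\theta Y_\pm$. For every $l\ge j$,

$$q_l\theta\le72q_l\rho_l/\eta\le1/50. \tag{9}$$

Let $\widetilde Y_\pm=Y_\pm+\beta I$. These matrices are at most $4I$, because (8) includes the current clock increment. The matrices after the step are

$$Y'_\pm=\tfrac12(\widetilde Y_\pm\pm D_{B'})+\tfrac12(\widetilde Y_\pm\mp D_B). \tag{10}$$

They are positive definite since $\theta<1$. This proves the invariant, and with it the spectral bound in Lemma 2.

#### A.4.3 Failure is unlikely

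Fix $l$ and put $q=q_l$. We show that $e^{-q^2t}\Phi_q$ is a supermartingale through the end of stage $l$.

In a step, each of $B$ and $B'$ is uniform on the light blocks. Conditionally on the past, therefore,

$$\mathbb ED_B\preceq\frac2N\cdot\frac2\eta X\preceq\frac8{\eta N}I.$$

The map $Y\mapsto\operatorname{tr}\phi(Y)$ is convex because $\phi$ is convex. By (9), (10) and Lemma 4,

$$\mathbb E\operatorname{tr}\phi(Y'_\pm)\le\operatorname{tr}\phi(\widetilde Y_\pm)+\frac{32\theta}{\eta N}\operatorname{tr}G(\widetilde Y_\pm)\le\operatorname{tr}\phi(\widetilde Y_\pm)+\frac\beta4\operatorname{tr}G(\widetilde Y_\pm).$$

On $(0,4]$ we have

$$q^2\phi(y)-\phi'(y)=e^{-qy}\bigl(q^2/y+q/y+1/y^2\bigr)\ge G(y)/4.$$

For $y>0$ and $\tilde y=y+\beta\le4$, convexity now gives

$$e^{q^2\beta}\phi(y)\ge(1+q^2\beta)\bigl(\phi(\tilde y)-\beta\phi'(\tilde y)\bigr)\ge\phi(\tilde y)+\frac\beta4G(\tilde y).$$

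Summing over the eigenvalues shows that the expected new potential is at most $e^{q^2\beta}\Phi_q$. This proves the supermartingale property.

The initial value is $2ke^{-q}$. For each distinct value $q$ among the $q_j$, take $l$ to be the last stage with $q_l=q$. By (8), failure in any stage with parameter $q$ forces this supermartingale above $ke^{-3q/4}$. The maximal inequality for nonnegative supermartingales bounds the probability of that event by $2e^{-q/4}$.

The values $q/4$ are distinct integers that are at least $4$. The total failure probability is therefore at most $2\sum_{i\ge4}e^{-i}<0.06$.

#### A.4.4 The residual

Put $Z=E\operatorname{diag}(w)V$. The weights form a martingale, so $Z$ is a martingale starting at $EV=0$, and $\mathbb Ew_i=1$ at every time.

A step changes $Z$ by $Z_{B'}-Z_B$, where $Z_B=w_BE^BV_B$ and $E^B$ consists of the columns of $E$ in $B$. Since $Y_\pm\preceq4I$, a light block has $\|\Delta_B\|_2\le2\ell_B\le72\tau_j/N$. Hence

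$$\|Z_B\|_F^2\le\frac{72\tau_j}N\,w_B\|E^B\|_F^2.$$

The conditional second moment of the increment is at most

$$4\,\mathbb E\|Z_B\|_F^2\le\frac{576\tau_j}{N^2}\sum_iw_i\|Ee_i\|_2^2.$$

Martingale increments are orthogonal. Taking expectations and summing over all pairs $(j,N)$ gives $\mathbb E\|Z\|_F^2\le576\rho_H\|E\|_F^2$ for the final state.

By Markov's inequality, $\|Z\|_F^2\le14400\rho_H\|E\|_F^2$ with probability at least $0.96$. Since $SS^T=\operatorname{diag}(w)$, a union bound with the failure event proves Lemma 2. $\square$

### A.5 Proof of Corollary 1

For the upper bound, group the levels according to the range $[2^i,2^{i+1})$ containing $\alpha_j$. In each group keep only the finest level. Give it profile value $2^i$ and the smallest budget in the group, which is at least $Tk/2^{i+1}$. Meeting this budget meets every budget in the group.

The total load is at most $2\min\{H,1+\log_2k\}/T$. Theorem 3(b) therefore applies for some $T$ of the stated order.

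For the lower bound, let $h=\min\{H,\lfloor\frac12\log_2k\rfloor-2\}\ge1$. Put $\alpha_j=k/2^{j+2}$ for $j\le h$, so that $g_j=2^{j+2}T$. Then $\alpha_h\ge\sqrt k$, $\rho_h=h/T$ and $\kappa=1$. Theorem 2 applies whenever

$$T\le\frac h{c_1}\max\Bigl\{\frac{\ln k}2,\ \frac1\varepsilon\Bigr\}.$$

Repeat the last level to obtain $H$ levels. $\square$

### A.6 Proof of Proposition 1

Put $\nu=1/(12\varepsilon)$. Finite $k$-regular graphs of arbitrarily large girth exist [19]. Taking a bipartite double cover and disjoint copies gives a $k$-regular bipartite graph with girth greater than $\lceil k\nu\rceil$ and with $d\ge8\nu^2$ vertices on each side. By König's theorem, its edges split into $k$ perfect matchings.

Index the rows of $V$ by the edges. An edge in matching $u$ receives the row $e_u^T/\sqrt d$. The two partitions group the edges by their left and right endpoints. Every block has $M_B=I/d$, so both block stable ranks equal $k$.

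Apply Lemma 3 with $k_0=k$ and singleton classes. Any $C$ satisfying (2) contains more than $k\nu$ edges. Any $\lceil k\nu\rceil$ of these form a forest, and so have more than $k\nu$ endpoints. One side contains more than $k\nu/2=k/(24\varepsilon)$ of them. $\square$

### A.7 Proof of Corollary 2

*Upper bound.* For each $i\ge0$ such that some $s$ has $\alpha(s)\in[2^i,2^{i+1})$, take the smallest such $s$ as a level. Give it profile value $2^i$ and budget

$$\Bigl\lceil M\,2^{-i}k\,\bigl((i+1)^2+(i+1)^{1+\gamma}/\varepsilon\bigr)\Bigr\rceil.$$

Coarser levels have larger $i$, so the load at this level is at most

$$\frac1M\min\Bigl\{\frac2{i+1},\ \varepsilon\sum_{b\ge1}b^{-1-\gamma}\Bigr\}.$$

Since $\ln(2\cdot2^i)\le i+1$, Theorem 3(b) applies when $M$ is large in terms of $\gamma$. At larger sizes in the same range, the selection meets no more blocks. The case $s=1$, where $\alpha(1)=1$, bounds the number of columns.

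*The squared logarithm.* Use the lower-bound instance of Corollary 1 with $H=\lceil\ln k\rceil$ and $T=\Omega(\ln^2k)$. Every $C$ satisfying (2) exceeds a budget at some level $j$. That level consists of consecutive blocks of some dyadic size $s$, and $\alpha(s)\ge\alpha_j$. So $C$ meets $\Omega((k/\alpha(s))\ln^2k)$ blocks of size $s$. Since $\alpha(s)\le k$, no nondecreasing factor that is $o(\ln^2\alpha(s))$ suffices.

*The case $\gamma=0$.* Let $H$ be large, and set

$$k=8\cdot4^{H-1},\qquad\varepsilon=\frac1{\ln k},\qquad M=\Bigl\lfloor\frac{4\ln H}{c_1\varepsilon}\Bigr\rfloor,$$

$$\alpha_j=4^{H-j},\qquad g_j=M\,4^{j-1}(H-j+1).$$

Then $g_{j+1}\ge2g_j$, $K\le2$ and $\kappa\le2$. Moreover,

$$\rho_H=\frac8M\sum_{i=1}^H\frac1i\ge2c_1\varepsilon.$$

By Theorem 2(b), there is a matrix for which every $C$ satisfying (2) exceeds some budget

$$g_j=\Omega\Bigl(\ln H\cdot\frac k{\alpha_j}\cdot\frac{\ln(2\alpha_j)}\varepsilon\Bigr).$$

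At the corresponding block size, $\alpha(s)\ge\alpha_j$, so $\ln(2\alpha(s))/\alpha(s)\le2\ln(2\alpha_j)/\alpha_j$. Also $\ln(2\alpha(s))\le2/\varepsilon$, so the $1/\varepsilon$ term dominates the proposed bound up to a constant. The bound with $\gamma=0$ is therefore violated by a factor $\Omega(\ln H)$, which is unbounded. $\square$
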